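# How Proper Can a Laplacian Representation Be? Exact Limits for Imperfect Features and Short Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented Lagrangian Laplacian objective (ALLO) has the true Laplacian eigensystem as its stable equilibrium when every function of the state can be represented. We determine how much of this guarantee any method can keep when bounded linear features represent the eigenvectors only up to squared error $\varepsilon$. We consider symmetric positive semidefinite chains on $n$ states with relative eigengap $g$, observed through $N$ independent, uniformly started episodes of length $H$, as $n\to\infty$ with the other parameters fixed. For $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$, the minimax squared cosine similarity over large feature spaces has a closed form. It drops from at least $(1-\varepsilon)/2$ to zero as $\varepsilon$ crosses $\tanh^2(kH\operatorname{artanh}\sqrt g)$. Away from these critical values, any constant similarity up to $(1-\varepsilon)/2$ therefore costs $\Theta(n^{1-1/k})$ episodes, for an explicit $k$ that can be arbitrarily large. The ALLO solution is exactly minimax with $1\ll N\ll\sqrt n$ single transitions, but it does not benefit from the later thresholds. We also find the exact limits for estimating eigenvalues and for choosing among trained candidates for the second eigenvector.

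## 1 Introduction

An agent in a large environment sees only a small fraction of the states, so what it learns must generalize to the others. The *Laplacian representation* (Mahadevan & Maggioni, 2007) describes each state by the smallest eigenvectors of a graph Laplacian. Wu et al. (2019) and Wang et al. (2021) introduced objectives that learn it from sampled transitions with function approximation.

Gomez et al. (2024) argued that the hyperparameters of those objectives cannot be tuned unless the eigenvectors are already known. They proposed ALLO and proved that its only stable equilibrium is the ordered eigensystem. ALLO has since been used for planning (Shehmar et al., 2026), and other objectives with exact solutions have been studied (Ryu et al., 2025).

The guarantee, however, concerns the space of all functions. Over a feature space, the stable equilibrium is the Rayleigh–Ritz approximation. Sleijpen et al. (2003) found its exact worst-case error for one eigenvector, and Webber et al. (2021) bounded its error for Markov processes. It can be completely wrong once the squared feature error exceeds the eigengap, and the gaps that Gomez et al. report for their largest environments are often below $10^{-3}$. These analyses describe one estimator. They do not say **whether a better learner exists**, or **whether tuning from data is really impossible**. A learner could use several steps of an episode, take nonlinear statistics, or join episodes that happen to share a state.

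The closest lower bounds concern other problems. Mou et al. (2020) use the birthday paradox to show that temporal-difference learning has an optimal approximation factor, up to constants, when samples are too few to collide. Amortila et al. (2023) treat off-policy value estimation with unlimited data. Jin et al. (2023) use locally identical graphs to limit the estimation of spectral densities from random walks.

In this work, we answer both questions for symmetric positive semidefinite chains, bounded features and uniformly started episodes of fixed length. The constants are asymptotically exact, and the results continue past the birthday bound. Between $n^{1-1/k}$ and $n^{1-1/(k+1)}$ episodes, the best worst-case strategy is to join $k$ episodes end to end and apply a Chebyshev polynomial of degree $kH$. Our main contribution is the lower bound, which holds for learners that see the identity of every visited state and may output arbitrary functions.

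Several ingredients are borrowed. The error curve for degree one is that of Sleijpen et al. (2003), and Chebyshev filtering is classical (Saad, 2011). Exponents $1-1/k$ arise from collisions in distribution testing (Raskhodnikova et al., 2009), and our moment estimator follows Kong & Valiant (2018). Hiding a random set of states is a device from offline reinforcement learning (Foster et al., 2021).

## 2 Background

**Laplacian Representation.** A fixed policy induces a transition matrix $P$ on $n$ states. We assume that $P$ is symmetric and positive semidefinite, as it is for a lazy symmetric walk. We use the inner product $\langle u,v\rangle=\frac1n\sum_su(s)v(s)$, and $\Pi_W$ denotes the orthogonal projection onto $W$. The Laplacian $L=I-P$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le1$ and orthonormal eigenvectors $e_1=\mathbf 1,e_2,\dots,e_n$. We write $\mu_i=1-\lambda_i$, fix $d\ge2$, and let $E=\operatorname{span}(e_1,\dots,e_d)$.

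**Features.** A feature space is a subspace $V\subseteq\mathbb R^n$ with an orthonormal basis $(\varphi_i)$. It has *size* at most $m$ if $\sum_i\varphi_i(s)^2\le m$ for every $s$, which implies $\dim V\le m$. It has *error* at most $\varepsilon$ if $\|e-\Pi_Ve\|^2\le\varepsilon$ for every unit $e\in E$. Given $a,g,\varepsilon\in(0,1)$, the class $\mathcal C_{n,m}$ consists of the pairs $(P,V)$ with size at most $m$, error at most $\varepsilon$, and
$$\mu_d\ge a,\qquad \mu_{d+1}\le(1-g)a. \tag{1}$$

**The ALLO Solution.** The *compression* of a symmetric matrix $B$ is the matrix $(\langle\varphi_i,B\varphi_j\rangle)_{ij}$. ALLO over $V$ is tabular ALLO for the compression of $L$. Suppose that this matrix has distinct eigenvalues and that the barrier coefficient exceeds 2. By Theorem 1 of Gomez et al. (2024), the only stable equilibrium then consists of its $d$ smallest eigenvectors. We call these the *ALLO solution*. We do not study the optimization dynamics.

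**The Learning Problem.** A learner knows $V$ and all the parameters. It observes $N$ independent episodes $(S_0,\dots,S_H)$ with $S_0$ uniform, and it returns any $d$-dimensional subspace $\hat E\subseteq\mathbb R^n$. Its squared cosine similarity is
$$\operatorname{sim}(\hat E,E)=\min_{e\in E,\ \|e\|=1}\|\Pi_{\hat E}e\|^2 .$$
Limits are taken as $n\to\infty$, with $N=N(n)$ and everything else fixed. For an integer $k\ge1$ we put $K=kH$ and consider the conditions
$$(\mathrm U_k):\ N/n^{1-1/k}\to\infty,\qquad\qquad(\mathrm L_k):\ N/n^{1-1/(k+1)}\to0 .$$
Our answers are expressed through $\eta_K(g)=\tanh^2(K\operatorname{artanh}\sqrt g)$ and
$$F(\varepsilon,\eta)=\begin{cases}\frac12\Big(1-\varepsilon+\sqrt{(1-\varepsilon\eta)(1-\varepsilon/\eta)}\Big),&\varepsilon<\eta,\\[2pt]0,&\varepsilon>\eta.\end{cases}$$
For $\varepsilon<\eta$, the value $F$ is the larger root of
$$4\eta F\,(1-\varepsilon-F)=\varepsilon(1-\eta)^2. \tag{2}$$

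## 3 Corridors and Decoys

In this section we build the hard environments. They have a single action, so observing actions would not help. We fix $K\ge1$, $\delta>0$ and $\varepsilon\ne\eta:=\eta_K(g)$.

**A Closet or an Exit.** Suppose that the features identify several *rooms* and are constant on all other states, which we call *dark*. The agent leaves each room with probability $g$. One room opens onto a small dark closet, so the two together trap the agent and produce a small eigenvalue. The other rooms open onto a large dark hub. A single transition cannot tell the closet from the hub. To fool $K$ transitions, we replace the door by a corridor.

**The Corridor.** Take $g'\in(g,1)$ and $0<\tau\le K/2$. Put $\theta=2\operatorname{artanh}\sqrt{g'}$, $\eta'=\eta_K(g')$, and
$$h_i=\cosh((i-\tau)\theta),\qquad\alpha=\tanh(\tau\theta),\qquad\beta=\tanh((K-\tau)\theta).$$
Let $w_0=w_K=\frac12$ and $w_i=1$ otherwise. The corridor has cells $0,\dots,K+1$, with masses $\nu_i$ and a conductance $c_i$ between cells $i$ and $i+1$:
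$$\nu_0=\frac1{\alpha h_0^2},\qquad\nu_i=\frac{\sinh\theta}{h_{i-1}h_i}\ \ (1\le i\le K),\qquad\nu_{K+1}=\frac1{\beta h_K^2},\qquad c_i=\frac{\sinh\theta}{2w_ih_i^2}.$$
With rates $p_i=c_i/\nu_i$, $q_{i+1}=c_i/\nu_{i+1}$ and $q_0=p_{K+1}=0$, its Laplacian is
$$(G\psi)_i=p_i(\psi_i-\psi_{i+1})+q_i(\psi_i-\psi_{i-1}).$$
Cell $0$ is a room called the *anchor*, cell $K+1$ is the *hidden room*, and the other cells are dark. These weights come from inserting one eigenvalue into the reflecting random walk by the commutation method (Gesztesy & Teschl, 1996). Lemma 1 verifies their properties directly.

**The Decoy.** Let $l=\lceil K/2\rceil$, and let $\chi$ be 1 for even $K$ and 0 for odd $K$. A decoy is a copy of the cells $l+1,\dots,K+1$. Its matrix $G'$ is the corresponding principal submatrix of $G$, with $\chi p_l$ added to the diagonal entry of cell $l+1$.

We fix $\gamma\in(g/g',1)$ and use the transition matrices
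$$I-\frac{\gamma G}{1+\cosh\theta},\qquad I-\frac{\gamma G'}{1+\cosh\theta}. \tag{3}$$
By Lemma 1, apart from one eigenvalue 1 of the corridor, their spectra lie in $[1-\gamma,1-\gamma g']\subset(0,1-g)$. Both are diagonally similar to symmetric matrices, so their diagonal entries are positive. The decoy loses probability only at cell $l+1$.

**The Target.** The *target* is a chain whose dark cells hold a fraction $\varepsilon'$ of its mass and whose anchor holds a fraction $F'$, where
$$\varepsilon'<\varepsilon,\qquad F'\le F(\varepsilon,\eta)+\delta/2. \tag{4}$$

- If $\varepsilon<\eta$, the target is the corridor. By Lemma 1 and continuity, (4) holds when $g'$ is close to $g$ and $\tau$ makes $\alpha\beta$ slightly smaller than $\varepsilon$.
- If $\varepsilon>\eta$, we choose $g'$ with $\eta'<\varepsilon$ and set $\tau=K/2$. The corridor is then symmetric, and we *fold* it by identifying cells $i$ and $K+1-i$. Folding creates no new eigenvalues. It leaves one hidden room and no anchor, so $\varepsilon'=\eta'$ and $F'=0$.

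A closed walk of length at most $K$ from a room reaches depth at most $\lfloor K/2\rfloor$, and it can pause at that depth only if $K$ is odd. In both cases we therefore have the following property.

> $(\star)$ Closed walks of length at most $K$ from the hidden room and from a decoy's room use corresponding cells, with equal one-step probabilities.

**The Environment.** Given $M\ge1$ and a small $\sigma>0$, we form a reversible chain $A$ on cells, with stationary masses $\rho$. It consists of:

- the target, scaled to total mass $\sigma$;
- $M-1$ decoys, scaled so that their rooms have the mass of the hidden room;
- absorbing rooms $R_1,\dots,R_{d-2}$, each of mass $\sigma$;
- a dark hub with the remaining mass.

The probability lost by the decoys goes to the hub. The hub returns it according to detailed balance and otherwise stays in place.

For $n$ states, we round each mass other than the hub's up to a multiple of $1/n$, at the hub's expense. We keep $\rho(x)A(x,x')$ fixed for $x\neq x'$ and adjust the diagonal. This changes $A$ by $O(1/n)$ and preserves $(\star)$.

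Each cell $x$ receives $n\rho(x)$ states, and $x_s$ denotes the cell of state $s$. The rooms occupy fixed sets of states. Among these sets, $Y_1,\dots,Y_M$ hold the hidden room and the decoy rooms. In *world* $j$, the hidden room is $Y_j$, and the dark states are distributed among the dark cells uniformly at random. The *label* of a state or cell is the fixed set that holds its room, or "dark". The space $V$ consists of all functions of the label and is the same in every world.

Finally, choose $1=a_1>a_2>\dots>a_d=a$. For $1\le i<d$, let $\Pi_i$ average over each part of the partition $\{R_1,\dots,R_{i-1},\text{rest}\}$. We set
$$P=aP_0+\sum_{i=1}^{d-1}(a_i-a_{i+1})\Pi_i,\qquad P_0(s,s')=\frac{A(x_s,x_{s'})}{n\rho(x_{s'})}. \tag{5}$$
Thus $P(s,s')=\kappa(x_s,x_{s'})/n$, where $\kappa$ is symmetric, is bounded independently of $n$, and satisfies $\sum_{x'}\kappa(x,x')\rho(x')=1$.

In the folded case with $M=1$, we also define *world* $0$ by using one decoy in place of the target. It is needed only for eigenvalues.

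## 4 Theoretical results

The lower bound requires that the worlds have different eigenvectors and produce nearly the same data. Lemmas 1 and 2 give the first property and are proved in the Appendix.

**Lemma 1.** *The eigenvalues of $G$ are $0$ and $\cosh\theta-\cos(j\pi/K)$ for $0\le j\le K$. Those of $G'$ lie in $[\cosh\theta-1,\cosh\theta+1]$. The dark cells hold a fraction $\alpha\beta$ of the corridor's mass. This fraction takes every value in $(0,\eta']$ as $\tau$ varies, and it equals $\eta'$ at $\tau=K/2$. When $\alpha\beta<\eta'$, the anchor holds a fraction $F(\alpha\beta,\eta')$.*

Let $v_0$ and $v_j$ be the unit-norm indicators of the anchor and of $Y_j$, with $v_0=0$ in the folded case. Let $\mathcal X$ be the set of dark states of the target.

**Lemma 2.** *Fix $M$. For every sufficiently small $\sigma$ there is an $m$ such that, for large $n$, each environment of each world $j\ge1$ lies in $\mathcal C_{n,m}$. It has $\lambda_1<\dots<\lambda_{d+1}$ and $\mu_d=a$, and*
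$$\big\|e_d-\sqrt{F'}\,v_0-\sqrt{1-F'-\varepsilon'}\,v_j-\sigma^{-1/2}\mathbf 1_{\mathcal X}\big\|\le O(\sqrt\sigma)+o(1). \tag{6}$$

Episodes can meet at any of their steps, so the learner observes branching structures as well as paths. For a finite tree, the *tree-indexed chain* assigns cells $(x_v)$ to its vertices with probability $\prod_v\rho(x_v)\prod_{vv'}\kappa(x_v,x_{v'})$, where the second product runs over edges.

**Lemma 3.** *On a tree with at most $K$ edges, the labels of the tree-indexed chain have the same law in every world.*

*Proof.* By (5), $\kappa=a\kappa_0+\kappa_1$, where $\kappa_0(x,x')=A(x,x')/\rho(x')$ and $\kappa_1$ is the same function of the labels in every world. Fix the labels and expand the product over edges. Each term is a world-independent constant times a product over subtrees. It is thus enough to prove the claim for $\kappa_0$, that is, for the chain $A$.

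A cell is dark exactly when it is not a room. By inclusion–exclusion, we need only consider events that place some marked vertices in prescribed rooms and leave the other vertices free. Distinct rooms are more than $K$ steps apart under $A$, so an event that names two rooms has probability zero. An event that names only the anchor or only one $R_i$ does not depend on the world.

It remains to consider marked vertices that all lie in one $Y_i$. Root the tree at a marked vertex and sum out the branches that contain no marked vertex. Each remaining edge lies on a path from the root to a marked vertex. The cells along that path form a closed walk of length at most $K$. By $(\star)$ and the equality of the room masses, the probability is the same whether $Y_i$ is the hidden room or a decoy's room. ∎

The next lemma passes from labels to the full data, including the identities of the states. Let $\mathbb P_j$ be the law of the data in world $j$, averaged over the placement of the dark states.

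**Lemma 4.** *Under $(\mathrm L_k)$, $\|\mathbb P_j-\mathbb P_{j'}\|_1\to0$ for any two worlds.*

*Proof.* A dataset $\mathbf s$ has probability
$$\mathbb P_j(\mathbf s)=n^{-N(H+1)}\,\mathbb E\prod_{(s,s')}\kappa(x_s,x_{s'}),$$
where the product runs over its transitions. Define a measure $\mathbb Q_j$ by the same formula, but with the cells of the dark states drawn independently from $\bar\rho=\rho(\cdot\mid\text{dark})$. Its total mass need not be 1.

*Step 1: $\mathbb P_j$ is close to $\mathbb Q_j$.* Suppose there are $n'=\Theta(n)$ dark states and $D$ dark cells. The true placement is the independent one, conditioned on every cell count being equal to its mean. By Stirling's formula, this event has probability
$$(1+o(1))\,(2\pi n')^{-(D-1)/2}\prod_x\bar\rho(x)^{-1/2}.$$
A dataset visits $o(n)$ states. Given their cells, the probability of the event is at most the largest point probability of a multinomial with $n'-o(n)$ trials, which has the same asymptotic value. Bayes' rule gives $\mathbb P_j(\mathbf s)\le(1+o(1))\mathbb Q_j(\mathbf s)$, uniformly in $\mathbf s$.

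Let $\hat\rho$ be the vector of cell frequencies under the independent placement. The total mass of $\mathbb Q_j$ is $\mathbb E\,Z(\hat\rho)^N$, where
$$Z(\hat\rho)=\sum_{x_0,\dots,x_H}\ \prod_{t=0}^H\hat\rho(x_t)\prod_{t=1}^H\kappa(x_{t-1},x_t).$$
Since $\kappa$ is symmetric and $\sum_{x'}\kappa(x,x')\rho(x')=1$, we have $Z(\rho)=1$, and every partial derivative of $Z$ at $\rho$ equals $H+1$. The entries of $\hat\rho-\rho$ sum to zero, so the linear term vanishes. Hence $Z(\hat\rho)\le1+C\|\hat\rho-\rho\|_\infty^2$ for a constant $C$.

Hoeffding's inequality gives $\Pr(\|\hat\rho-\rho\|_\infty^2>u)\le2De^{-2nu}$. Therefore
$$\mathbb E\,Z(\hat\rho)^N\le\mathbb E\,e^{CN\|\hat\rho-\rho\|_\infty^2}\le1+\frac{2DCN}{2n-CN}=1+o(1).$$
The nonnegative measure $(1+o(1))\mathbb Q_j-\mathbb P_j$ thus has mass $o(1)$, and so $\|\mathbb P_j-\mathbb Q_j\|_1\to0$.

*Step 2: the data form small trees.* Call $\mathbf s$ *simple* if the multigraph of its transitions is a forest whose components have at most $K$ edges. Loops and repeated edges count as cycles. Since $\kappa$ is bounded, for fixed $i$ the probability that $i$ given episodes visit at most $i(H+1)-r$ distinct states is $O(n^{-r})$.

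A component with more than $k$ episodes contains $k+1$ episodes whose union is connected. These visit at most $(k+1)H+1$ states, so such a component exists with probability $O(N^{k+1}/n^k)=o(1)$. A component of $i\le k$ episodes that is not a tree visits at most $iH$ states, so one exists with probability $O((N/n)^i)=o(1)$. The data are therefore simple with probability $1-o(1)$.

*Step 3: the worlds agree on simple data.* For simple $\mathbf s$, independence factorizes the expectation in $\mathbb Q_j(\mathbf s)$ over the components. Each factor is the probability that the tree-indexed chain shows the observed labels, divided by the product of the masses of those labels. By Lemma 3, it does not depend on $j$. Together with Steps 1 and 2, this proves the lemma. ∎

Two more lemmas give the matching upper bound. The first shows that joining $k$ episodes becomes useful as soon as it becomes possible.

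**Lemma 5.** *Let $u,v$ be unit vectors with $\max_su(s)^2\le m$. Under $(\mathrm U_k)$, each $\langle u,P^tv\rangle$ with $0\le t\le K$ can be estimated with mean squared error $o(1)$, uniformly in $P,u,v$.*

*Proof.* Form $k$ batches of $N'=\lfloor N/k\rfloor$ episodes, and write $t=t_1+\dots+t_k$ with $0\le t_i\le H$. Let $Q_i(s,s')$ be $n/N'$ times the number of episodes of batch $i$ with $(S_0,S_{t_i})=(s,s')$. Then $\mathbb EQ_i=P^{t_i}$. Since $S_{t_i}$ is uniform, $\mathbb E\|Q_iw\|^2\le(1+n/N')\|w\|^2$ for any fixed $w$.

The error of the estimate $\langle u,Q_1\cdots Q_kv\rangle$ is
$$\sum_{i=1}^k\big\langle u_i,(Q_i-P^{t_i})w_i\big\rangle,\qquad u_i=P^{t_1+\dots+t_{i-1}}u,\qquad w_i=Q_{i+1}\cdots Q_kv .$$
Given the later batches, term $i$ is a centered average of $N'$ independent copies of $u_i(S_0)w_i(S_{t_i})$, and $u_i^2\le m$ pointwise. The terms are therefore uncorrelated, and the mean squared error is at most $(km/N')(1+n/N')^{k-1}=o(1)$. ∎

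The second lemma is the bound of Sleijpen et al. (2003) in the subspace form that we need. The Appendix contains a proof.

**Lemma 6.** *Let $B$ be symmetric and leave $E$ invariant, with $B\succeq I$ on $E$ and $0\preceq B\preceq(1-\eta)I$ on $E^\perp$. Let $V$ have error at most $\varepsilon<\eta$. Then the compression of $B$ has $d$ eigenvalues that are at least $1-\varepsilon$, and its other eigenvalues are at most $1-\eta$. Its top $d$ eigenvectors span a space $\hat E\subseteq V$ with $\operatorname{sim}(\hat E,E)\ge F(\varepsilon,\eta)$.*

We can now determine the minimax similarity.

**Theorem 1.** *Fix $d\ge2$, $H,k\ge1$ and $a,g,\varepsilon\in(0,1)$, and suppose that $\eta=\eta_{kH}(g)$ differs from $\varepsilon$.*

*(a) Under $(\mathrm U_k)$, for every fixed $m$, some learner has $\mathbb E\operatorname{sim}(\hat E,E)\ge F(\varepsilon,\eta)-o(1)$ uniformly on $\mathcal C_{n,m}$.*

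*(b) For every $\delta>0$ there is an $m$ with the following property. Under $(\mathrm L_k)$ and for large $n$, every learner has an instance in $\mathcal C_{n,m}$, with $\lambda_1<\dots<\lambda_{d+1}$, on which*
$$\mathbb E\operatorname{sim}(\hat E,E)\le\mathbb E\|\Pi_{\hat E}e_d\|^2\le F(\varepsilon,\eta)+\delta .$$

*Proof.* (a) We may assume $\varepsilon<\eta$. With $T_K$ the Chebyshev polynomial, let
$$f_t(\mu)=\tfrac12\big(1+T_K(2\mu/t-1)\big).$$
This polynomial takes values in $[0,1]$ on $[0,t]$ and increases beyond $t$. The identity $T_K(\cosh x)=\cosh Kx$ gives $f_t(t/(1-g))=1/(1-\eta)$. By (1), the matrix
$$B=(1-\eta)f_{(1-g)a}(P) \tag{7}$$
satisfies the hypotheses of Lemma 6.

The learner estimates the compression of $B$ by Lemma 5, symmetrizes it, and returns the span of its top $d$ eigenvectors. The exact compression has an eigengap of at least $\eta-\varepsilon$. By the $\sin\Theta$ theorem (Davis & Kahan, 1970), an error of operator norm $\xi$ moves the projection by at most $2\xi/(\eta-\varepsilon)$. This is $o(1)$ in expectation.

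(b) Use the environments of Section 3 with $j$ uniform in $\{1,\dots,M\}$. For a random vector $v$, write $[v]=(\mathbb E\|\Pi_{\hat E}v\|^2)^{1/2}$, which is a seminorm. We bound the three terms in (6).

First, $[v_0]\le1$. Second, the vectors $v_1,\dots,v_M$ are orthonormal, so Lemma 4 gives
$$[v_j]^2\le\frac1M\,\mathbb E_{\mathbb P_1}\sum_{i=1}^M\|\Pi_{\hat E}v_i\|^2+o(1)\le\frac dM+o(1).$$

For the third term, condition on the world, the data, the learner's randomness and the cells of the visited states. This fixes $\hat E$. The unvisited part of $\mathcal X$ is then a uniform subset, of a given size, of the unvisited dark states. Split $\mathbf 1_{\mathcal X}$ into three parts:

- The visited part has norm $o(1)$.
- The conditional mean of the unvisited part has entries $O(\sigma)$.
- The remainder has a covariance matrix of operator norm at most 1, so its projection onto $\hat E$ has expected squared norm at most $d/n$.

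Thus $[\sigma^{-1/2}\mathbf 1_{\mathcal X}]\le O(\sqrt\sigma)+o(1)$, and
$$[e_d]\le\sqrt{F'}+\sqrt{d/M}+O(\sqrt\sigma)+o(1).$$
Take $M$ large and then $\sigma$ small. By (4), $[e_d]^2\le F(\varepsilon,\eta)+\delta$ for large $n$. On some instance the learner does no better than this average. ∎

Part (a) also gives individual eigenvectors. A unit vector orthogonal to $\mathbf 1$ in an estimate for $d=2$ has squared cosine at least $\operatorname{sim}(\hat E,E)$ with $e_2$. So $F$ is the exact minimax value for the second eigenvector itself.

**Corollary 1.** *Suppose that $x=\operatorname{artanh}\sqrt\varepsilon\,/\,(H\operatorname{artanh}\sqrt g)$ is not an integer, and let $k=\lceil x\rceil$. Fix $0<\delta\le(1-\varepsilon)/2$ and a sufficiently large $m$. The least $N\ge1$ for which some learner guarantees expected similarity $\delta$ on $\mathcal C_{n,m}$ is $\Theta(n^{1-1/k})$.*

*Proof.* We have $\eta_{kH}(g)>\varepsilon$, so $F(\varepsilon,\eta_{kH}(g))>\delta$. By part (a), every sequence with $N/n^{1-1/k}\to\infty$ eventually succeeds. If $k\ge2$, then $\eta_{(k-1)H}(g)<\varepsilon$. By part (b), applied with $k-1$ and $\delta/2$, every sequence with $N/n^{1-1/k}\to0$ eventually fails. Hence the ratio of the least $N$ to $n^{1-1/k}$ has no subsequence tending to $0$ or $\infty$. ∎

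For example, take single transitions and $\varepsilon=0.01$, so that the features match each of the $d$ eigenvectors with cosine about $0.995$. The worst-case cost is $\Theta(n^{3/4})$ when $g=10^{-3}$ and $\Theta(n^{10/11})$ when $g=10^{-4}$. Episodes of length 4 and 11, respectively, remove the dependence on $n$.

The next corollary locates ALLO among all learners.

**Corollary 2.** *Let $\varepsilon\ne\eta_H(g)$.*

*(a) If $H=1$, $N\to\infty$ and $N=o(\sqrt n)$, the ALLO solution for the estimated compression of $L$ attains the minimax value $F(\varepsilon,g)$ of Theorem 1.*

*(b) Suppose that a learner sees visited states only through their feature vectors. For every $\delta>0$ and all large $m$ and $n$, its worst-case expected similarity is at most $F(\varepsilon,\eta_H(g))+\delta$, whatever the value of $N$.*

*Proof.* For $K=1$, the matrix (7) is $P/a$, which gives (a). For (b), use the construction with $K=H$. The feature vector carries only the label. By Lemma 3, the observations are independent of the world and of the placement of the dark states. The proof of Theorem 1(b) then applies with no state counted as visited. ∎

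Part (b) covers ALLO with any neural network whose inputs are the features. Since $F$ is strictly increasing in $\eta$ for $\eta>\varepsilon$, joining episodes beats all such methods under $(\mathrm U_k)$ whenever $k\ge2$ and $\eta_{kH}(g)>\varepsilon$.

We turn to tuning. A hyperparameter sweep produces candidates $u_1,\dots,u_M$ for $e_2$, and fresh episodes are used to choose one. We assume that the candidates are unit vectors orthogonal to $\mathbf 1$, with $u_i(s)^2\le m$. The loss of a candidate is $\ell(u)=1-\langle u,e_2\rangle^2$.

**Theorem 2.** *Let $d=2$, assume (1), and put $\eta=\eta_{kH}(g)$.*

*(a) Under $(\mathrm U_k)$, for fixed $M$ and $m$, some rule selects $\hat u$ with $\mathbb E\,\ell(\hat u)\le\eta^{-1}\min_i\ell(u_i)+o(1)$.*

*(b) For all $\varepsilon\in(\eta,1)$, $\delta>0$ and $M\ge2$, there are an $m$ and a distribution over instances in which one candidate has loss at most $\varepsilon$ and all the others have loss at least $1-\delta$. Under $(\mathrm L_k)$, every rule selects that one candidate with probability at most $1/M+o(1)$.*

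*In particular, when both conditions hold, $\eta^{-1}$ is the best factor valid for all $M$ and $m$.*

*Proof.* (a) Select the candidate with the largest estimate of $\langle u,Bu\rangle$, for $B$ in (7). Let $b\ge1$ be the eigenvalue of $B$ at $e_2$. Every candidate satisfies
$$b-b\,\ell(u)\le\langle u,Bu\rangle\le b-(b-1+\eta)\,\ell(u).$$
Moreover, $b-1+\eta\ge b\eta$. If $\xi$ is the largest estimation error, it follows that $\ell(\hat u)\le(\min_i\ell(u_i)+2\xi)/\eta$. Lemma 5 gives $\mathbb E\xi=o(1)$.

(b) Use the folded construction with a uniform world $j$, and let $u_i$ be the centered and normalized indicator of $Y_i$. Then $\|u_i-v_i\|=O(\sqrt\sigma)$. By (6), up to $O(\sqrt\sigma)+o(1)$, the loss of $u_j$ is $\varepsilon'$ and every other loss is 1. Take $\sigma$ small and apply Lemma 4. ∎

Finally, we consider the eigenvalues. Here we drop the gap condition (1) and keep only the bounds on the size and error of $V$.

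**Theorem 3.** *Let $g^*=\tanh^2\big(\frac1{kH}\operatorname{artanh}\sqrt\varepsilon\big)$ and $\delta>0$. For large $n$, the minimax value of $\mathbb E|\hat\lambda-\lambda_d|$ is:*

*(a) at most $g^*/2+\delta$ under $(\mathrm U_k)$, for every fixed $m$;*

*(b) at least $g^*/2-\delta$ under $(\mathrm L_k)$, for every sufficiently large fixed $m$.*

The proof is in the Appendix. For small $\varepsilon$, the optimal error is about $\varepsilon/(2k^2H^2)$.

## 5 Conclusion

For symmetric positive semidefinite chains with bounded, imperfect features, we found the asymptotic minimax accuracy of the Laplacian eigenspace and eigenvalues between consecutive sample thresholds $n^{1-1/k}$. ALLO is optimal for single transitions below the birthday bound. Further worst-case gains require longer episodes or the ability to recognize a state across episodes. Choosing a good run from data is possible below an explicit error threshold, and it can be no better than guessing above it.

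Our hard environments have dense stochastic transitions, and we do not claim the same bounds for deterministic grid worlds or for agents that choose where to reset. The optimal learner also has constants that can grow exponentially with $kH$. Determining the limits for bounded-degree environments, and at the critical values $\varepsilon=\eta_{kH}(g)$, remains open.

## A Additional theoretical derivations

### A.1 Proof of Lemma 1

*The corridor.* The rates are
$$p_0=\alpha\sinh\theta,\qquad p_i=\frac{h_{i-1}}{2w_ih_i}\ \ (1\le i\le K),\qquad q_{i+1}=\frac{h_{i+1}}{2w_ih_i}\ \ (0\le i<K),\qquad q_{K+1}=\beta\sinh\theta.$$
The addition formula for $\cosh$ gives $p_i+q_{i+1}=\cosh\theta$ for $0\le i\le K$.

For $\omega=j\pi/K$, put $J_i=\cos(i\omega)/h_i$ when $0\le i\le K$, and $J_{-1}=J_{K+1}=0$. The nonzero vector $\psi_i=(J_i-J_{i-1})/\nu_i$ satisfies
$$c_i(\psi_i-\psi_{i+1})=J_i\cosh\theta-p_iJ_{i-1}-q_{i+1}J_{i+1}=(\cosh\theta-\cos\omega)J_i. \tag{8}$$
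The case $i=K$ uses $\sin K\omega=0$. Taking differences in $i$ gives $G\psi=(\cosh\theta-\cos\omega)\psi$. With the constant vector, this accounts for all $K+2$ eigenvalues.

*The decoy.* The eigenvalues of $G'$ are real by detailed balance. Put $z_i=1/h_i$ for $0\le i\le K$, and $z_{-1}=z_{K+1}=0$. The indices $l-1$ and $l+\chi$ have midpoint $K/2\ge\tau$, so
$$z_{l-1}\ge z_{l+\chi},\qquad\text{with equality if }\tau=K/2. \tag{9}$$

The case $\omega=0$ shows that $\psi^-_i=(z_{i-1}-z_i)/\nu_i$ is an eigenvector of $G$ with eigenvalue $\cosh\theta-1$. It is positive on the decoy because $l\ge\tau$. On the decoy, $G'\psi^--(\cosh\theta-1)\psi^-$ vanishes except at cell $l+1$, where it equals
$$q_{l+1}\psi^-_l+\chi p_l\psi^-_{l+1}=\frac{c_l}{\nu_l\nu_{l+1}}(z_{l-1}-z_{l+\chi})\ge0. \tag{10}$$
The off-diagonal entries of $G'$ are nonpositive. Gershgorin's theorem, applied after conjugating by $\operatorname{diag}(\psi^-)$, gives the lower bound $\cosh\theta-1$.

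Let $|G|$ denote the entrywise absolute value. The case $\omega=\pi$ shows that the positive vector $\psi^+_i=(z_{i-1}+z_i)/\nu_i$ satisfies $|G|\psi^+=(\cosh\theta+1)\psi^+$. On the decoy, $|G'|\psi^+-(\cosh\theta+1)\psi^+$ vanishes except at cell $l+1$, where by (9) it equals
$$\frac{c_l}{\nu_l\nu_{l+1}}\big(\chi(z_l+z_{l+1})-(z_{l-1}+z_l)\big)\le0 .$$
Gershgorin's theorem, after conjugating by $\operatorname{diag}(\psi^+)$, gives the upper bound.

*The masses.* For $1\le i\le K$ we have $\nu_i=\tanh((i-\tau)\theta)-\tanh((i-1-\tau)\theta)$, so the dark mass is $\alpha+\beta$. Also $\nu_0=1/\alpha-\alpha$ and $\nu_{K+1}=1/\beta-\beta$. The total mass is $1/\alpha+1/\beta$, and the dark fraction is $\alpha\beta$. This fraction is continuous in $\tau$, tends to 0 as $\tau\to0$, and equals $\eta'$ at $\tau=K/2$.

The two room fractions have sum $1-\alpha\beta$ and product
$$\frac{\alpha\beta(1-\alpha^2)(1-\beta^2)}{(\alpha+\beta)^2}=\frac{\alpha\beta}{\sinh^2K\theta}=\frac{\alpha\beta(1-\eta')^2}{4\eta'} .$$
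They are therefore the roots of (2) for the parameters $(\alpha\beta,\eta')$. The anchor has the larger one because $\alpha\le\beta$. ∎

### A.2 Proof of Lemma 2

Consider the symmetric matrix $\rho^{1/2}A\rho^{-1/2}$ before rounding. As $\sigma\to0$, the entries that link the hub to the decoys tend to 0, and the diagonal entry of the hub tends to 1. By (3), the limit has the eigenvalue 1 with multiplicity $d$, and its other eigenvalues lie in $(0,1-g)$.

The chain $A$ has exactly $d$ closed classes: the target, the $d-2$ absorbing rooms, and the hub with its decoys. By continuity, the same description of the spectrum holds for small $\sigma$. It also holds after rounding when $n$ is large.

The matrix $P_0$ is symmetric and stochastic, and its spectrum is that of $A$ together with zeros. The ranges of the $\Pi_i$ are nested, have dimension $i$, and are fixed pointwise by $P_0$. So (5) has $\mu_i=a_i$ for $i\le d$, and its other eigenvalues lie in $[0,(1-g)a)$.

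The vectors $e_1,\dots,e_{d-1}$ span the range of $\Pi_{d-1}$, which lies in $V$. The vector $e_d$ is the normalization of $(I-\Pi_{d-1})\mathbf 1_{\mathcal T}$, where $\mathcal T$ is the set of states of the target. Since $\|\mathbf 1_{\mathcal T}\|^2=\sigma+o(1)$ and $\|\Pi_{d-1}\mathbf 1_{\mathcal T}\|=O(\sigma)$, we obtain (6).

By (6), the error of $V$ is at most $\varepsilon'+O(\sqrt\sigma)+o(1)$, which is below $\varepsilon$. The size of $V$ is the reciprocal of the smallest mass of a label, which is bounded independently of $n$. ∎

### A.3 Proof of Lemma 6

Put $r=1-\eta$. We have $\Pi_VB\Pi_V\succeq\Pi_V\Pi_E\Pi_V$. The latter has the same nonzero eigenvalues as $\Pi_E\Pi_V\Pi_E$, so $d$ of them are at least $1-\varepsilon$. By interlacing, the other eigenvalues of the compression lie in $[0,r]$.

If $\dim V=d$, the similarity is at least $1-\varepsilon\ge F$. Otherwise, let $U$ and $W$ be isometries from Euclidean spaces onto $E$ and $V\cap\hat E^\perp$. Define
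$$\Lambda=U^*BU,\qquad D=W^*BW,\qquad X=U^*W,\qquad R=(I-\Pi_V)BW.$$
Then $BW=WD+R$, and hence $\Lambda X=XD+U^*(I-\Pi_V)R$.

Let $y=\|X\|^2$, and choose unit vectors $v,w$ with $Xv=\sqrt y\,w$. Put $\xi=\|\Lambda w\|\ge1$ and $\zeta=\|Dv\|\le r$. Applying the last identity to $v$ gives
$$y(\xi-\zeta)^2\le\varepsilon\|Rv\|^2.$$
We also have $B^2-rB\preceq U(\Lambda^2-r\Lambda)U^*$. Evaluating this at $Wv$ gives
$$\zeta^2+\|Rv\|^2\le r\zeta+y(\xi^2-r).$$
Combining the two inequalities,
$$y\big[(\xi-\zeta)^2-\varepsilon(\xi^2-r)\big]\le\varepsilon\zeta(r-\zeta).$$
The bracket increases with $\xi\ge1$ because $1-\varepsilon>r\ge\zeta$. Therefore
$$y\big[(1-\zeta)^2-\varepsilon\eta\big]\le\varepsilon\zeta(r-\zeta), \tag{11}$$
and this bracket is at least $\eta^2-\varepsilon\eta>0$.

Let $y_0=1-\varepsilon-F$. As a quadratic in $\zeta$, the expression $y_0[(1-\zeta)^2-\varepsilon\eta]-\varepsilon\zeta(r-\zeta)$ has a positive leading coefficient. Its discriminant is $\varepsilon(\varepsilon r^2-4\eta y_0F)$, which is zero by (2). The quadratic is thus nonnegative, and (11) gives $y\le y_0$. For every unit $e\in E$,
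$$\|\Pi_{\hat E}e\|^2=\|\Pi_Ve\|^2-\|W^*e\|^2\ge1-\varepsilon-y_0=F.\qquad∎$$

### A.4 Proof of Theorem 3

Note that $\eta_K(g^*)=\varepsilon$.

(a) Fix $g\in(g^*,1)$, so that $\eta=\eta_K(g)>\varepsilon$. Let $\phi(t)$ be the $d$-th largest eigenvalue of the compression of $f_t(P)$.

- If $t\ge\mu_d$, interlacing gives $\phi(t)\le1$.
- If $t\le(1-g)\mu_d$, then $f_t(P)\succeq\Pi_E/(1-\eta)$. As in Section A.3, $\phi(t)\ge(1-\varepsilon)/(1-\eta)>1$.

Estimate $\phi$ by Lemma 5 on a fixed grid of mesh $\xi$ in $(0,1]$. Let $\hat t$ be the largest grid point whose estimate exceeds the midpoint of these two bounds, or 0 if there is none. With probability $1-o(1)$,
$$\mu_d-g-\xi\le\hat t\le\mu_d.$$
So $\hat\lambda=1-\hat t-g/2$ has expected error at most $g/2+\xi+o(1)$. Take $g$ close to $g^*$ and $\xi$ small.

(b) Fix $g\in(0,g^*)$ and $a<1$, and use the folded construction with $M=1$. By Lemma 2, world 1 is admissible and has $\mu_d=a$. We check that world 0 is admissible too.

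In world 0, the chain $A$ has $d-1$ closed classes. The argument of Section A.2 gives $e_1,\dots,e_{d-1}\in V$ and $\mu_d<(1-g)a$. The top eigenvalue of the decoy's transition matrix is simple. So, as $\sigma\to0$, the vector $e_d$ converges in the symmetrized coordinates to the decoy's Perron vector.

Since $\tau=K/2$, equations (9) and (10) show that this Perron vector is $\psi^-$. By (8), $\psi^-_i$ increases with $i$. The room's share of $\sum_{i>l}\nu_i(\psi_i^-)^2$ is thus at least its share of $\sum_{i>l}\nu_i$. By the symmetry of the corridor, that share is at least $1-\eta'$. Because $\eta'<\varepsilon$, the error of $V$ is below $\varepsilon$ for small $\sigma$ and large $n$.

The values of $\lambda_d$ in the two worlds differ by at least $ag$. By Lemma 4, the two expected errors of any estimator sum to at least $ag(1-o(1))$. Taking $a$ close to 1 and $g$ close to $g^*$ completes the proof. ∎
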